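# WHERE THE PARTICLES GO: A FACTOR-EIGHT THRESHOLD FOR MEMORY-CAPPED DISTRIBUTIONAL TREE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle-based Monte–Carlo Tree Search (MCTS) keeps at most $K$ weighted returns on each Q-edge and makes room by merging the two closest. We ask what this rule learns when the returns come from a fixed law. For a smooth positive density $f$ on an interval and large $K$, the answer changes at a sharp threshold. If $\max f/\min f<8$, near-optimal summaries are stable and are reached with positive probability. If $\max f/\min f>8$, the rule almost surely stays a constant factor from optimal, and such a loss appears with high probability after only $O(K)$ returns. Outside this class we find two stronger failures, for every $K\ge3$. Any law with unbounded support and finite mean *collapses* almost surely to a point mass, so a capped risk-sensitive planner can become risk-neutral. For some bounded laws, the stored distribution almost surely has *no limit*. Finally, we prove that choosing merges by Ward's cost gives almost sure convergence to the optimal summary for every log-concave law.

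## 1 INTRODUCTION

Distributional MCTS stores a law of returns on each Q-edge. The PATSO algorithm of *Distributional Monte–Carlo Tree Search with Thompson Sampling in Stochastic Environments* (cited as DMCTS) represents this law by weighted particles and explores by drawing Dirichlet weights on them. It bounds memory by *merge-on-insert*, which replaces the two closest particles by their weighted mean. Trinh et al. (2026) use the same capped particles to estimate conditional value-at-risk (CVaR).

Both papers treat the cap as an approximation error. DMCTS states a Wasserstein bound of order $\text{range}/K$, and Trinh et al. carry the compression error as an additive bias. But the cap also decides where the particles sit, and particles are preferred to a fixed grid because they are expected to adapt to the data. **Given enough returns, does merge-on-insert find the best summary that its memory allows?**

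### 1.1 APPROACH AND CONTRIBUTIONS

Two effects compete. Averaging pulls the particles toward an optimal quantizer, whose spacing is proportional to $f^{-1/3}$. Closest-pair merging breaks up any configuration in which one gap is more than twice another. These effects are compatible only when $f$ varies by a factor of at most $2^3$.

**Core contributions.** (1) A geometric criterion, for each cap, for whether the optimal summary can persist (Sec. 4.1). (2) The threshold $8$, with an explicit lower bound above it and a finite-budget version (Sec. 4.2). (3) Almost sure collapse for unbounded laws, and almost sure oscillation for a bounded one (Sec. 4.3). (4) Almost sure optimality of a weighted merge rule for all log-concave laws (Sec. 4.4).

**What is new.** The merge rules and the cube-root spacing law are classical. To our knowledge, the long-run behavior of closest-pair centroid merging on random input has not been determined before. Worst-case error bounds do not say whether the summary converges, or to what. Convergence theorems for online $k$-means do not cover merges between existing centers, which cause every failure found here.

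## 2 SETTING AND BACKGROUND

A Q-edge with cap $K\ge3$ receives returns $X_1,X_2,\dots$. Merging particles of weights $u,v$ at locations $x,y$ gives weight $u+v$ at $(ux+vy)/(u+v)$. The *cost* of this merge is
$$\frac{uv}{u+v}(x-y)^2 .$$

PATSO merges before it inserts. That merge does not depend on the incoming return, so we perform it one step earlier and set $k=K-1$. The first $k$ returns become particles of weight one. Each later return is inserted with weight one, and then two neighbors among the $k+1$ particles are merged.

After $n$ returns, let $c_n$ be the set of $k$ locations, $\widetilde P_n$ their weighted law, and $\widehat P_n$ the empirical law. PATSO's own list at time $n+1$ consists of these particles together with $X_{n+1}$.

**Variance deficit.** Each particle is the mean of a group of returns, so merging preserves the mean and loses variance. Put
$$D_n=\operatorname{Var}(\widehat P_n)-\operatorname{Var}(\widetilde P_n).$$
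Then $nD_n$ is the sum of squared distances from the returns to their particles. It is also the total cost of all merges so far. The Dirichlet Thompson draw has variance $\operatorname{Var}(\widetilde P_n)/(n+1)$, so $D_n$ measures how much the cap narrows that draw.

**Quantization view.** Let $Y\sim P$, where $P$ has a density. For a finite set $c$, let $d(x,c)$ be the distance from $x$ to $c$, and define
$$\Phi(c)=\mathbb E\,d(Y,c)^2,\qquad e_k=\min_{|c|\le k}\Phi(c),\qquad \omega_n=W_2(\widehat P_n,P).$$
These quantities are used only when $P$ has finite variance. If $\widehat\Phi_n$ is the empirical version of $\Phi$, then for $k\le t\le n$,
$$nD_n\ge tD_t\ge t\,\widehat\Phi_t(c_t),\qquad \big|\widehat\Phi_n(c)^{1/2}-\Phi(c)^{1/2}\big|\le\omega_n. \tag{1}$$
Thus no merge rule has a limiting deficit below $e_k$ when $\omega_n\to0$.

The *cell* of a point of $c$ consists of the reals nearest to it. Call $c$ *centroidal* if every cell has positive probability and has its own point as conditional mean. We use four known facts. The first three can be found in Graf & Luschgy (2000).

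- **(F1)** Optimal $k$-point quantizers exist and are centroidal, and $e_k<e_{k-1}$. Consequently, a sequence of $k$-point sets with $\Phi\to e_k$ is bounded and has only optimal limit points.
- **(F2)** For a density $f$ on $[0,1]$, $12k^2e_k\to Z^3$, where $Z=\int f^{1/3}$ (Panter & Dite, 1951).
- **(F3)** A log-concave density has exactly one centroidal set of each size (Trushkin, 1982; Kieffer, 1983).
- **(F4)** For i.i.d. returns with a finite fifth moment, $\mathbb E\,\omega_n^2\le Cn^{-1/2}$ (Fournier & Guillin, 2015).

## 3 MERGE RULES AT A Q-EDGE

Merge-on-insert is the *streaming histogram* of Ben-Haim & Tom-Tov (2010), and is related to the online clustering method of Guedalia et al. (1999). Charikar et al. (2004) study greedy merging under worst-case diameter objectives, and Ackerman & Dasgupta (2014) show that a closest-pair rule detects well-separated clusters. Our use of packing and covering comes from this $k$-center literature. *Online $k$-means* (MacQueen, 1967; Dasgupta et al., 2022) always adds a return to its nearest center. Our Lemma 3 adapts the supermartingale arguments of MacQueen and of Mairal et al. (2010). For Dirichlet Thompson sampling, Vashishtha & Maillard (2026) bound memory by subsampling, without merging.

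We call a step an **absorption** if the merge involves the new return. Otherwise it is an **eviction**: two old particles merge, and the new return becomes a particle.

### 3.1 CLOSEST-PAIR MERGING

This is PATSO's rule, and all results before Sec. 4.4 concern it. Let $g(c)$ be the smallest gap between points of $c$. A return $x$ is absorbed by its nearest particle if $d(x,c_n)<g(c_n)$. It causes an eviction if $d(x,c_n)>g(c_n)$. Ties may be broken in any measurable way.

### 3.2 LEAST-COST MERGING

The alternative is to merge the neighboring pair of least cost, as in Ward (1963). This changes only the score assigned to each gap and needs no additional statistics.

## 4 THEORETICAL ANALYSIS

### 4.1 WHICH SUMMARIES CAN PERSIST

**Definition 1.** *Let $\rho(c)=\sup\{d(x,c):x\in\operatorname{supp}P\}$. The set $c$ is a* net *if $\rho(c)\le g(c)$, and a* strict net *if $\rho(c)<g(c)$.*

**Assumption 1** (Asymptotically i.i.d. returns). *The pairs $(X_t,Y_t)$ are adapted to a filtration $(\mathcal F_t)$, and $Y_{t+1}\sim P$ is independent of $\mathcal F_t$. Almost surely, $X_t-Y_t\to0$ and no return equals a stored location. The edge is* stationary *if $X_t=Y_t$ for all $t$.*

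**Justification in MCTS.** An edge at the depth limit receives independent playouts and is stationary. At a higher edge, the return is $r_t+\gamma\widehat V_t(s'_t)$. Suppose there are finitely many successors, rewards have densities, and the successor estimates converge almost surely to constants. Replacing those estimates by their limits then gives $Y_t$. Assumption 1 is in force throughout.

**Theorem 1** (Net barrier). *Let $P$ have bounded support, and let $e_k^{\rm net}$ be the infimum of $\Phi$ over $k$-point nets. Then, almost surely,*
$$\liminf_{n\to\infty}D_n\ge e_k^{\rm net}.$$
*Moreover, $e_k^{\rm net}>e_k$ unless some optimal $k$-point quantizer is a net.*

**Theorem 2** (Stability of strict nets). *Let the edge be stationary with $\operatorname{supp}P=[0,1]$. Suppose every optimal $k$-point quantizer is a strict net. For every $\varepsilon>0$, the event*
$$\{\text{finitely many evictions occur, and }\limsup_n D_n\le e_k+\varepsilon\}$$
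*has positive probability. Its conditional probability at time $n_0$ tends uniformly to one as $n_0\to\infty$, $D_{n_0}\to e_k$ and $\omega_{n_0}\to0$. For a log-concave density, both statements also hold for the event that $D_n\to e_k$ and $c_n$ converges to the optimal quantizer.*

The proofs are in Appendices A and B. Returns that fall far from all particles force the smallest gap upward, so the configuration keeps revisiting approximate nets. Variance lost at those times is never recovered.

### 4.2 THE FACTOR-EIGHT THRESHOLD

In this subsection $P$ has a positive, continuously differentiable density $f$ on $[0,1]$. Define
$$R=\frac{\max f}{\min f},\qquad J(f)=\inf\Big\{\int_0^1 f\ell^2:\ \ell>0,\ \int_0^1\frac{dx}{\ell}\le1,\ \sup\ell\le2\inf\ell\Big\}.$$

**Theorem 3** (Factor eight).

*(a) If $R<8$, then for all large $k$ every optimal $k$-point quantizer is a strict net. Theorem 2 therefore applies to stationary edges.*

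*(b) We always have $\liminf_k e_k^{\rm net}/e_k\ge J(f)/Z^3$. This ratio exceeds one if and only if $R>8$. In that case, for all large $k$, the limiting deficit is almost surely a fixed factor above $e_k$.*

The loss above the threshold is already present at budgets linear in the cap.

**Theorem 4** (Finite budgets). *Let the edge be stationary and $R>8$. There are positive constants $\beta,b,A_0,k_0$, depending only on $f$, such that*
$$\mathbb P\big(D_n\le(1+\beta)e_k\big)\le2e^{-bk}\qquad\text{for all }k\ge k_0,\ n\ge A_0k.$$

Both theorems are proved in Appendix C.

**Remark 1** (Particles vs. a fixed grid). Every admissible $\ell$ has $\sup\ell\ge1$, so $J(f)\ge1/4$. A uniform grid of $2k$ points has $12k^2\Phi\to1/4$. Asymptotically, therefore, $k$ closest-pair particles never beat a fixed grid of twice the size. The optimal constant $Z^3$, in contrast, can be arbitrarily small.

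### 4.3 COLLAPSE AND OSCILLATION

**Theorem 5** (Collapse). *Let $P$ have unbounded support and finite mean $\mu$. For every $K\ge3$, almost surely,*
$$W_1(\widetilde P_n,\delta_\mu)\to0 .$$
*If $P$ has finite variance, convergence also holds in $W_2$, and $D_n\to\operatorname{Var}(P)$.*

**Theorem 6** (Oscillation). *For every $K\ge3$ there is a density on $[0,1]$ for which, on a stationary edge, almost surely neither $\widetilde P_n$ nor $D_n$ converges. The lower-tail $\mathrm{CVaR}_\tau(\widetilde P_n)$ also fails to converge, for every $\tau\in(0,1/4]$.*

The proofs are in Appendices A and D. In the oscillating example, a new particle is safe while it is light. As it gains weight, it and its neighbor drift into a configuration that is not a net. The two are merged, and the cycle restarts.

### 4.4 A MERGE RULE THAT CONVERGES

**Theorem 7** (Least-cost merging). *Let the edge be stationary with any log-concave density on $\mathbb R$, and let $K\ge3$. Under least-cost merging, almost surely, $D_n\to e_k$, the locations converge to the optimal $k$-point quantizer, and the normalized weights converge to the probabilities of its cells.*

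Appendix E gives the proof. The main task is to show that no particle is wasted, either by duplicating another or by escaping into a tail.

## 5 EXAMPLES

**Truncated Gaussian returns.** A Gaussian conditioned to lie within $a$ standard deviations of its mean has $R=e^{a^2/2}$. The threshold is $a=\sqrt{2\ln8}\approx2.04$. For large $K$, the optimal summary is stable at $a=2$ and almost surely cannot persist at $a=2.1$. Without truncation the summary collapses. Least-cost merging converges to the optimum in all three cases.

**Loss of risk aversion.** Consider two terminal actions with returns $\mathcal N(0,1)$ and $\mathcal N(1,10^2)$. Their $\mathrm{CVaR}_{0.1}$ values are about $-1.8$ and $-16.5$. Run the capped planner of Trinh et al. (2026), which adds a bonus $Ct^{1/4}/T_a^{1/2}$ to a sampled CVaR and recommends the largest stored CVaR.

Sampled scores are $O(\sqrt{\log t})$ almost surely, so the bonus makes both actions recur. CVaR is continuous in $W_1$, so by Theorem 5 the stored values tend to $0$ and $1$. For every $K\ge3$, the planner almost surely ends up recommending the risky action. This example lies outside the bounded-reward assumption of that paper.

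## 6 DISCUSSION

**Means and regret.** Merging preserves means, so these results do not contradict the root-value bounds of DMCTS. They concern the width of the Thompson draw and statistics that depend on the shape of the stored law.

**Time scales.** Theorem 4 applies after $O(K)$ visits. Theorems 5 and 6 are asymptotic, and we do not expect Gaussian collapse to be visible at ordinary budgets with $K=200$.

## 7 CONCLUSION

Merge-on-insert can do no better than the best net. This gives a threshold of eight for smooth densities and collapse for unbounded laws, and the rule can also oscillate forever. For log-concave laws, accounting for particle weights restores convergence to the optimum.

We do not settle stability at $R=8$. Below the threshold, we prove that a cold start succeeds with positive probability, but do not determine that probability. Theorem 7 has no rate.

## A THE NET BARRIER AND COLLAPSE

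**Lemma 1.** *Let $\eta>0$. If $d(X_{t+1},c_t)\ge g(c_t)+\eta$ at $k-1$ consecutive steps, then $g$ increases by at least $\eta$ over those steps.*

*Proof.* At each step, insertion creates only gaps of length at least $g(c_t)+\eta$. The merge then deletes a smallest old gap and lengthens the adjacent gaps. Hence $g$ never decreases. If $g_0$ is its initial value, the number of gaps shorter than $g_0+\eta$ falls at every step until it is zero. There are only $k-1$ gaps. ∎

**Lemma 2.** *Fix $\eta,A>0$. Almost surely, for all large $n$, some $t\in[n-\sqrt n,n]$ satisfies $g(c_t)\ge\min\{\rho(c_t)-3\eta,\ A\}$.*

*Proof.* Call a $k$-point set *bad* if it violates this inequality. We claim there is $q>0$ such that every bad $c$ has
$$\mathbb P\big(d(Y,c)\ge g(c)+2\eta\big)\ge q .$$
For compact support, take $q=\inf_{x\in\operatorname{supp}P}P((x-\eta,x+\eta))>0$ and use a point attaining $\rho(c)$. For unbounded support, fix $k+1$ intervals of positive probability at mutual distances greater than $2(A+2\eta)$. One of them is at distance at least $A+2\eta$ from $c$, so the smallest of their probabilities works.

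Let $B_t$ be the event that $c_t$ is not bad or that $d(Y_{t+1},c_t)\ge g(c_t)+2\eta$. Then $\mathbb P(B_t\mid\mathcal F_t)\ge q$. Divide the window into blocks of $L=(k-1)\lceil A/\eta\rceil$ steps. The probability that no block has $B_t$ at all of its steps is at most $(1-q^L)^{\lfloor(\sqrt n-1)/L\rfloor}$, which is summable.

For large $n$ such a block therefore exists, and $|X_t-Y_t|\le\eta$ throughout it. If all its configurations were bad, Lemma 1 would give $g\ge A$ at its end, a contradiction. ∎

**Proof of Theorem 1.** Almost surely the returns, and hence the particles, stay in a bounded interval, and $\omega_n\to0$. Apply Lemma 2 for all rational $\eta$ and $A$. This gives times $t_n\in[n-\sqrt n,n]$ with $\rho(c_{t_n})\le g(c_{t_n})+o(1)$. By (1),
$$D_n\ge\Phi(c_{t_n})-o(1).$$
Any limit of the ordered tuples $c_{t_n}$ has $g\ge\rho$, and $\rho>0$ because the support is infinite. The limit is thus a $k$-point net, which proves the bound.

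If $e_k^{\rm net}=e_k$, then by (F1) some sequence of nets converges to an optimal quantizer. That quantizer is again a net. ∎

**Proof of Theorem 5.** Take $p\in\{1,2\}$ with $\mathbb E|Y|^p<\infty$. Put $V_n=\sum_iw_i|x_i-\mu|^p$, where $x_i$ and $w_i$ are the locations and weights at time $n$. Merges cannot increase $V_n$, and an insertion adds $|X_t-\mu|^p$. By the strong law, the last $\sqrt n$ insertions add $o(n)$.

Since $\rho\equiv\infty$, Lemma 2 gives $t_n\in[n-\sqrt n,n]$ with $g(c_{t_n})\to\infty$. It suffices to show that $V_{t_n}=o(n)$.

At time $t_n$, every particle except the one nearest zero has $|x_i|\ge g(c_{t_n})/2$. Their total weight is at most $2\sum_{s\le t_n}|X_s|/g(c_{t_n})=o(n)$. The empirical $p$-th moments are almost surely uniformly integrable, so the returns in these particles contribute $o(n)$ to $\sum_s|X_s-\mu|^p$. By Jensen's inequality, these particles contribute $o(n)$ to $V_{t_n}$. The remaining particle is the mean of all other returns, and so tends to $\mu$. ∎

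## B STABILITY

Call the step from $n$ to $n+1$ *greedy* if its cost is at most $d(X_{n+1},c_n)^2$. Absorption by the nearest particle is greedy, and so is every least-cost step.

Let $\sigma^2=\operatorname{Var}(P)$ and $\kappa_n=\omega_n(2\sigma+3\omega_n)$. Since $\sqrt{D_n}\le\sigma+\omega_n$, (1) gives $\Phi(c_n)\le D_n+\kappa_n$. On a stationary edge, whenever the next step is almost surely greedy,
$$\mathbb E[D_{n+1}\mid\mathcal F_n]\le D_n-\frac{D_n+\kappa_n-\Phi(c_n)}{n+1}+\frac{\kappa_n}{n+1}. \tag{2}$$

**Lemma 3.** *Suppose the edge is stationary, $\mathbb E|Y|^5<\infty$, and all steps after a fixed time are greedy. Almost surely, $D_n$ has a limit $D$, and $\Phi(c_n)\to D$ along a set $T$ of times of density one. Every weak limit of $\widetilde P_n$ along which $\Phi(c_n)\to D$ is supported on a centroidal set $H$ with $\Phi(H)=D$, and its weights are the cell probabilities.*

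*Proof.* By (F4), $\sum_n\mathbb E\kappa_n/(n+1)<\infty$. The Robbins–Siegmund almost-supermartingale theorem applied to (2) shows that $D_n$ converges and
$$\sum_n\frac{D_n+\kappa_n-\Phi(c_n)}{n+1}<\infty .$$
The terms are nonnegative and $\kappa_n\to0$ almost surely, so Kronecker's lemma gives $T$.

Pair each return with the location of its particle. By Jensen's inequality, the resulting empirical joint laws have uniformly integrable second moments. Any limit $(Y,V)$ therefore satisfies $\mathbb E[Y\mid V]=V$ and $\mathbb E(Y-V)^2=D$. Each point of $H=\operatorname{supp}V$ is a limit of particles, so
$$D=\lim\Phi(c_n)\le\Phi(H)\le\mathbb E(Y-V)^2=D .$$
Thus $V$ is almost surely the point of $H$ nearest to $Y$. ∎

**Proof of Theorem 2.** By (F1), we may shrink $\varepsilon$ so that every $k$-point set with $\Phi\le e_k+2\varepsilon$ is a strict net.

*Persistence.* Fix $0<\delta<\varepsilon$ and condition on $\mathcal F_{n_0}$. Let $\omega'_j$ be the $W_2$ error of the next $j$ returns alone. Convexity gives
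$$n\omega_n^2\le n_0\omega_{n_0}^2+(n-n_0)(\omega'_{n-n_0})^2 .$$
We also have $\kappa_n\le4\omega_n$, and $\omega'_j\to0$ almost surely. By (F4), if $\omega_{n_0}$ and $1/n_0$ are small enough, each of
$$\kappa_{n_0},\qquad \frac1{n_0},\qquad \sum_{n\ge n_0}\frac{\mathbb E\kappa_n}{n+1},\qquad \mathbb P\Big(\sup_{n\ge n_0}\kappa_n>\delta\Big)$$
is at most $\delta$. Suppose also that $D_{n_0}\le e_k+\delta$.

Let $\tau$ be the first $n\ge n_0$ with $\kappa_n>\delta$ or $D_n>e_k+\varepsilon$. Before $\tau$ the configuration is a strict net, so each return is absorbed by its nearest particle. By (2), $\mathbb ED_{n\wedge\tau}\le e_k+2\delta$.

Before $\tau$ we also have $D_n\ge e_k-\delta$, and one step lowers $D_n$ by at most $1/n_0$. Hence $D_{n\wedge\tau}\ge e_k-2\delta$. Markov's inequality now gives
$$\mathbb P(\tau<\infty)\le\delta+4\delta/\varepsilon .$$
This proves the conditional statement.

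*Reaching such a state.* Let $c^\star$ be optimal. Choose a list of $M$ points, interior to its cells, whose empirical law is close to $P$ and whose mean in cell $i$ is exactly $c_i^\star$. Such a list is obtained from a large sample by contracting the points of each cell slightly toward a suitable interior point.

Feed the edge $c_1^\star,\dots,c_k^\star$ a total of $W$ times, followed by many repetitions of the list. Allow every term to be perturbed by at most $\theta$. Take $M/W+\theta$ small compared with both $g(c^\star)-\rho(c^\star)$ and the distance of the fed points from the cell boundaries. By induction, particle $i$ stays within $M/W+\theta$ of $c_i^\star$ and absorbs exactly the returns in cell $i$.

At the end, $\omega_{n_0}$ is as small as desired, and $D_{n_0}\le\widehat\Phi_{n_0}(c^\star)\le(\sqrt{e_k}+\omega_{n_0})^2$. These streams have positive probability because the support is $[0,1]$.

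*Log-concave case.* On $\{\tau=\infty\}$, the process agrees with one that always absorbs into the nearest particle after $n_0$. By Lemma 3 and (F3), its limiting deficit belongs to $\{e_1,\dots,e_k\}$. Taking $\varepsilon<e_{k-1}-e_k$ forces the limit to be $e_k$. Then $\Phi(c_n)\to e_k$, and $c_n$ converges by (F1) and (F3). ∎

## C THE THRESHOLD

**Proof of Theorem 3(a).** Let $c=\{x_1<\dots<x_k\}$ be optimal, with cell boundaries $0=b_0<\dots<b_k=1$. Put $r_i=d(b_i,c)$. Since $e_k\to0$ and $f$ is bounded below, $\max_ir_i\to0$ uniformly over optimal $c$. The centroid condition reads
$$\int_0^{r_i}yf(x_i+y)\,dy=\int_0^{r_{i-1}}yf(x_i-y)\,dy .$$
With $\psi_i=f'(x_i)/f(x_i)$, this gives, uniformly in $i$,
$$r_i^2\big(1+\tfrac23\psi_ir_i+o(r_i)\big)=r_{i-1}^2\big(1-\tfrac23\psi_ir_{i-1}+o(r_{i-1})\big).$$
Take logarithms and use $r_i+r_{i-1}=b_i-b_{i-1}$ to obtain
$$\log\big(r_i^3f(b_i)\big)-\log\big(r_{i-1}^3f(b_{i-1})\big)=o(b_i-b_{i-1}).$$
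The errors sum to $o(1)$. Therefore $\max r_i/\min r_i\le(1+o(1))R^{1/3}<2$ for large $k$. Finally, $\rho(c)=\max r_i$ and $g(c)\ge2\min r_i$. ∎

**Notation for the lower bounds.** Put $\ell_*=Zf^{-1/3}$, and let $\lambda$ be the probability measure $dx/\ell_*$. Then $f\ell_*^2\,dx=Z^3d\lambda$. Let $\ell_c(x)$ be $k$ times the length of the component of $[0,1]\setminus c$ containing $x$, so that $\int dx/\ell_c\le(k+1)/k$. For $u>0$,
$$u^2+\frac2u-3=\frac{(u-1)^2(u+2)}u\ge(u-1)^2. \tag{3}$$
If $R>8$, continuity gives $a>0$, $\theta\in(0,1/2)$ and nondegenerate intervals $I_1,I_2$ such that
$$(1+\theta)\ell_*\le a\ \text{ on }I_1,\qquad(1-\theta)\ell_*\ge2(1+\theta)a\ \text{ on }I_2. \tag{4}$$

**Proof of Theorem 3(b).** It suffices to consider nets with $\Phi(c)=O(k^{-2})$. Their component lengths tend uniformly to zero. A component of length $h$ contributes at least $h^3/12$ times the minimum of $f$ on it, so
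$$12k^2\Phi(c)\ge(1-o(1))\int f\ell_c^2 .$$
Write $g=g(c)$. Inner components have lengths in $[g,2g]$, and the two outer components have length at most $2g$. Reset $\ell_c$ to $kg$ on the outer components and multiply the whole function by $(k+3)/k$. The result is admissible for $J(f)$, and the integral changes by a factor $1+o(1)$. The bound now follows from (F2).

For admissible $\ell$, put $u=\ell/\ell_*$. By (3),
$$Z^{-3}\int f\ell^2\ge1+\int(u-1)^2\,d\lambda .$$
If $R\le8$, then $\ell_*$ is admissible and $J(f)=Z^3$. If $R>8$, then (4) forces $|u-1|>\theta$ throughout $I_1$ or throughout $I_2$. Hence $J(f)/Z^3\ge1+\theta^2\min_j\lambda(I_j)$. ∎

**Proof of Theorem 4.** Fix a small $\xi\in(0,\theta)$, to be chosen below. Call a $k$-point set $c\subset[0,1]$ *regular* if $|\ell_c/\ell_*-1|\le\xi$ outside a set of length $\xi$.

*Step 1: a small deficit forces many regular configurations.* Let $A=2\max\ell_*$ and $\Phi^A(c)=\mathbb E\min\{d(Y,c),A/k\}^2$. Subdivide every component longer than $A/k$ into pieces with lengths in $[A/k,2A/k]$. Integrating the squared distance to the endpoints of each piece gives, uniformly in $c$,
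$$12k^2\Phi^A(c)\ge\int f\min(\ell_c,A)^2-o(1).$$
By (3), $\min(u,2)^2+2/u-3\ge\min\{(u-1)^2,1\}$. With $u=\ell_c/\ell_*$, it follows that
$$12k^2\Phi^A(c)/Z^3\ge1+\int\min\{(u-1)^2,1\}\,d\lambda-o(1).$$
Thus there is $\beta=\beta(\xi)>0$ such that, for large $k$, every $c$ with $\Phi^A(c)\le(1+3\beta)e_k$ is regular.

Round $c$ to a grid of mesh $\zeta/k$. This leaves at most $2^{k/\zeta+2}$ possibilities and changes each truncated squared distance by at most $2A\zeta/k^2$. These distances lie in $[0,A^2/k^2]$, and $e_k$ has order $k^{-2}$. Choose $\zeta$ small and then $A_0\ge2$ large. For $n\ge A_0k$, Hoeffding's inequality and a union bound give, with probability at least $1-e^{-k}$,
$$\frac1n\sum_{s\le n-k}d(X_s,c)^2\ge\Phi^A(c)-2\beta e_k\qquad\text{for all }c.$$
On this event, (1) shows that $D_n\le(1+\beta)e_k$ makes all of $c_{n-k},\dots,c_n$ regular.

*Step 2: regularity rarely lasts $k$ steps.* Let $N(c)$ count the components of $I_2\setminus c$ longer than $a/k$. For small $\xi$, large $k$ and regular $c$, we have three facts.

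1. By (4), some gap meeting $I_1$ has length at most $a/k$. The next merge therefore deletes a gap of length at most $a/k$ and lengthens its neighbors. It cannot decrease $N$.
2. Components of $I_2\setminus c$ shorter than $2(1+\theta)a/k$ have total length at most $\xi+O(1/k)$. An insertion can lower $N$ only in these components. In every other component, at least a fraction $\theta/(1+\theta)$ of the positions raises $N$ by one. So the insertion raises $N$ with probability at least $q=\theta|I_2|\min f/4$, and lowers it with probability at most $q/2$.
3. With implied constants depending only on $f$ and the choices in (4),
$$N(c)=k\int_{I_2}\frac{\mathbf 1\{\ell_c>a\}}{\ell_c}\,dx+O(1)=k\lambda(I_2)+O(\xi k+1).$$

Choose $\xi$ so small that, for large $k$, the values of $N$ at any two regular configurations differ by less than $qk/4$. If $c_t$ is regular, let $\Delta_t$ be the change in $N$ caused by inserting $X_{t+1}$. Otherwise put $\Delta_t=1$. Then $|\Delta_t|\le1$ and $\mathbb E[\Delta_t\mid\mathcal F_t]\ge q/2$.

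If $c_{n-k},\dots,c_n$ are all regular, facts 1 and 3 give $\sum_{t=n-k}^{n-1}\Delta_t<qk/4$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-q^2k/32}$. ∎

## D OSCILLATION

**Proof of Theorem 6.** The algorithm commutes with affine rescaling, so any bounded support will do. We begin with $k=2$.

Choose the *site* $0$ with probability $\varepsilon$. Otherwise choose site $4$, $7$ or $12$ with probabilities $0.1$, $0.3$ and $0.6$. Add independent uniform noise on $[-\varepsilon,\varepsilon]$, and call the resulting law $P_1$. Here $\varepsilon$ is a sufficiently small constant. Up to $O(\varepsilon)$, the conditional means are as follows.

| Sites | all | $\{0,4\}$ | $\{7,12\}$ | $\{0,4,7\}$ |
|---|---|---|---|---|
| Mean | $9.7$ | $4$ | $31/3$ | $6.25$ |

*Evictions never stop.* Let $\{x_1<x_2\}$ be centroidal, with midpoint $b$. The following estimates hold up to $O(\varepsilon)$. Since $x_1\ge0$ and $x_2\ge9.7$, we have $b\ge4.85$. The left cell thus contains sites $0$ and $4$, which gives $b\ge(4+31/3)/2>7.1$. It therefore contains site $7$ too, so $x_1\ge6.25$ and $x_2-x_1\le5.75$. Near any such pair, a return at site $0$ causes an eviction.

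Fix $n_0$, and apply Lemma 3 to the process that always absorbs into the nearest particle after $n_0$. Every limit configuration along $T$ is either a centroidal pair or has both particles at the mean. Indeed, if $H$ is a single point, a second location elsewhere in the convex hull of the support would lower $\Phi$.

In both cases, a return at site $0$ would cause a closest-pair eviction at all large times in $T$. By the conditional Borel–Cantelli lemma, an evicting return eventually arrives. The two processes agree until then. Since $n_0$ is arbitrary, there are infinitely many evictions.

*An eviction can be followed by a long recovery.* After an eviction at a large time $n+1$, one particle holds all $n$ earlier returns and lies within $0.02$ of $9.7$. The other particle is the new return. Along these times, $\widetilde P_n$ tends to a point mass.

Fix a large $W$. With probability at least $0.09^W$, the next $W$ returns are at site $4$. If the new particle was at site $0$ or $4$, it absorbs them. If it was at site $7$ or $12$, the first of them causes an eviction and absorbs the rest. Either way, the left particle then has weight at least $W$ and lies within $0.05$ of $4$. The right particle lies within $0.03$ of $9.7$.

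While the particles stay within $0.1$ of $4$ and $9.7$, they form a strict net with midpoint in $[6.75,6.95]$. The left particle then absorbs exactly the returns at sites $0$ and $4$. During the next $n/100$ steps, the right particle moves by less than $0.03$. By the strong law, for large $W$ and $n$ there is probability at least $1/2$ that the left particle stays within $0.1$ of $4$ and gains weight at least $n/2000$.

These recoveries have conditional probability bounded below, so they occur infinitely often almost surely. Each ends with two separated particles whose normalized weights are bounded below. Since the overall mean converges, the stored law, its variance and its lower-tail CVaR all fail to converge. So does $D_n$.

*General $k$.* For $k\ge3$, give mass $1/2$ to $P_1$. Spread the rest uniformly over the intervals $[100j-\varepsilon,100j+\varepsilon]$, $1\le j\le k-2$. There are $k-1$ widely separated groups, so by the pigeonhole principle no merge ever joins two groups. Eventually each group has a particle and exactly one group has two. Every later eviction merges those two.

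A distant group cannot keep the pair forever, because a return at site $0$ or $12$ evicts it. If evictions stopped, the pair would therefore belong to the $P_1$ group, contradicting the first argument. The recovery argument also applies, with time counted in returns from $P_1$: a new particle in a distant group is evicted by the first return at site $4$, and distant returns are absorbed during the recovery. Since $\tau\le1/4$, the lower tail eventually lies entirely in the $P_1$ group. ∎

## E LEAST-COST MERGING

**Proof of Theorem 7.** Log-concave laws have exponential tails, so Lemma 3 applies. By (F3), $D=e_m$ for a random $m\le k$. If $m=k$, then $e_k\le\Phi(c_n)\le D_n+\kappa_n\to e_k$. The theorem then follows from (F1), (F3) and Lemma 3.

Fix $m<k$. We show that $\Omega_m=\{D=e_m\}$ has probability zero. Let $H$ be the optimal $m$-point quantizer and $\pi$ its nearest-point map. For $h\in H$, put
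$$p_h=\mathbb P(\pi(Y)=h),\qquad a_h=\mathbb E[(Y-h)_+;\pi(Y)=h]=\mathbb E[(h-Y)_+;\pi(Y)=h].$$
Both are positive. Choose $\eta>0$ so that the intervals $[h-2\eta,h+2\eta]$ are disjoint and interior to the support.

On $\Omega_m$ and along $T$, $\widetilde P_t$ converges in $W_1$ to the law of $\pi(Y)$. Moreover,

(∗) every particle is within $o(1)$ of $H$ or has absolute value tending to infinity.

Indeed, any other limit location would lie in the support and give $\lim\Phi(c_t)<\Phi(H)$.

**Step 1: no duplicates.** We show that on $\Omega_m$, outside a set of times of density zero, exactly one particle lies within $\eta$ of each $h$.

Let $G_t=\sum_{i<j}w_iw_j|x_i-x_j|$. Suppose step $t+1$ merges neighbors of weights $u,v$ at distance $s$, and put $L_t=uvs$. No particle lies between them, so
$$G_{t+1}-G_t=\sum_iw_i|X_{t+1}-x_i|-L_t .$$
Let $Y'$ be an independent copy of $Y$. Summing this identity and using the strong law gives, for $n\in T$,
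$$\sum_{t<n}L_t=\frac{n^2}2\Big(\mathbb E|Y-\pi(Y')|-\mathbb E|\pi(Y)-\pi(Y')|\Big)+o(n^2)=n^2\sum_hp_ha_h+o(n^2). \tag{5}$$
The second equality holds because $|\cdot-h'|$ is affine on the cell of $h$ whenever $h'\ne h$.

We now bound the same sum from above. Almost surely, $d(X_{t+1},c_t)\le|X_{t+1}|+O(1)$, and the sum of $1+X_{t+1}^2$ over any density-zero set of times up to $n$ is $o(n)$.

*Evictions.* After an eviction, the new return is a particle. By (∗) and the strong law, evictions therefore have density zero. Greediness gives $\min(u,v)s^2\le2d(X_{t+1},c_t)^2$, so these terms sum to $o(n)$ over evictions.

Next, the quantity $\sum_{i<j}\min(w_i,w_j)$ rises by at most $k$ at an insertion and falls by at least $\min(u,v)$ at a merge. Hence $\sum_{t<n}\min(u,v)\le kn$. Since $uv\le n\min(u,v)$, the Cauchy–Schwarz inequality shows that evictions contribute at most $n\sqrt{kn\cdot o(n)}=o(n^2)$ to (5).

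*Absorptions.* Here $L_t=O(t(1+|X_{t+1}|))$, so times outside $T$ contribute $o(n^2)$. Fix $\zeta>0$. Discard returns within $\zeta$ of $H$ or of a cell boundary, and those of absolute value above $1/\zeta$. Their asymptotic contribution, divided by $n^2$, vanishes as $\zeta\to0$.

Let $w_t^+(h)$ and $w_t^-(h)$ be the weights of the rightmost and leftmost particles within $\eta$ of $h$, or zero if there are none. Consider a remaining return $x>h$ in the cell of $h$. If its left neighbor absorbs it, then (∗) gives $L_t=w_t^+(h)(x-h)+o(t)$. Its right neighbor is farther away by a factor bounded away from one. Greediness allows that neighbor to absorb $x$ only if its weight is $O(1)$, and then $L_t=O(1)$. The case $x<h$ is symmetric.

The martingale strong law, followed by $\zeta\to0$, now gives
$$\sum_{t<n}L_t\le\sum_{t<n}\sum_h\big(w_t^+(h)+w_t^-(h)\big)a_h+o(n^2).$$
Along $T$, the bracket is at most $2tp_h+o(t)$. When $h$ has two nearby particles, it is at most $tp_h+o(t)$. Comparing with (5), the times $t<n$ at which this happens sum to $o(n^2)$. They therefore have density zero.

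If the support is bounded, Step 1 and (∗) leave only $m<k$ particles, and the proof is complete.

**Step 2: no particles in the tails.** Suppose the right tail is unbounded. The left tail is handled by reflection. Write $\bar F(z)=\mathbb P(Y\ge z)$. For large $z$, define $z^-$ by $\mathbb P(Y\le z^-)=\bar F(z)$, and put $I_z=(z^-,z)$. Let $E_z(t)$ be the event that:

- $I_z$ contains exactly $m$ particles, one within $\eta$ of each $h$, each of weight at least $\sqrt t$;
- some particle lies in $[z,1.1z)$, and $z\le t^{1/5}$.

Take $z\ge z_0$ and $t\ge t_0$, with both constants large. Suppose $E_z(t)$ holds and $X_{t+1}\in[0.7z,0.8z]$. The merge costs at most $(0.4z)^2$. Absorption by the left neighbor would cost at least $\frac12(0.7z-O(1))^2$, which is larger. Two cases remain.

*The right neighbor absorbs the return.* Then $\sum_iw_i(x_i-0.9z)_+$ falls by at least $0.1z$. Merges never raise this sum, and an insertion raises it by $(X_s-0.9z)_+$. Up to time $n$, this case occurs at most $\sum_{s\le n}(X_s-0.9z)_+/(0.1z)$ times.

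*An eviction occurs.* Its cost is at most $t^{2/5}$, so it moves a particle of weight at least $\sqrt t$ by at most $t^{-1/20}<\eta$. The $m$ central particles remain distinct and inside $I_z$, and the new return joins them. The number of particles outside $I_z$ therefore falls. A merge never increases that number, so this case occurs at most once per return outside $I_z$.

Taking expectations,
$$P([0.7z,0.8z])\sum_{t_0\le t<n}\mathbb P(E_z(t))\le n\left(\frac{\mathbb E(Y-0.9z)_+}{0.1z}+2\bar F(z)\right).$$
By log-concavity, there is $\alpha>0$ with $\bar F(x+y)\le e^{-\alpha y}\bar F(x)$ for all large $x$ and all $y\ge0$. It follows that
$$\frac1n\sum_{t_0\le t<n}\mathbb P(E_z(t))\le Ce^{-0.2\alpha z}. \tag{6}$$

On $\Omega_m$, Step 1 and (∗) show that $k-m$ particles are arbitrarily far out along a density-one set of times. All particles are $O(\log t)$ almost surely. On each side that has distant particles, round the absolute value of the innermost one down to a power of $1.1$. Choose the side where this level has the larger tail probability. Then $E_z(t)$, or its reflection, holds for some $z=1.1^j\ge z_0$.

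By Fatou's lemma and (6), with $\alpha$ valid for every unbounded tail,
$$\mathbb P(\Omega_m)\le2C\sum_{j:\,1.1^j\ge z_0}e^{-0.2\alpha\,1.1^j}.$$
Letting $z_0\to\infty$ gives $\mathbb P(\Omega_m)=0$. ∎
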